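\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\bm W}
\newcommand{\Hh}{\bm H}
\newcommand{\Z}{\bm Z}
\newcommand{\I}{\bm I}
\newcommand{\id}{\mathrm{id}}
\newcommand{\relu}{\mathrm{ReLU}}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\tr}{tr}

\title{Hidden Tags in Deep Neural Collapse:\\ The Optimum of the Deep Unconstrained Feature Model\\ with Many Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural collapse is the global optimum of the one-layer unconstrained feature model. It is known to be suboptimal in the deep model, whose true optimum at a fixed depth has remained open. We determine this optimum asymptotically as the number of classes $K$ grows. Under the cross-entropy loss, for linear and ReLU layers, it is attained to first order by networks that assign $\Theta(\ln K)$ hidden tags to each class and add up tag-wise logits, as in multi-label neural collapse. For linear layers we compute the optimal value explicitly, and we prove that every global minimizer concentrates on $(\rho_L+o(1))\ln K$ equally weighted directions, with an explicit constant $\rho_L$ depending on the depth $L$. For ReLU layers we prove a limit law of the same form, locate its constant within a factor of two, and show that it differs from the linear constant at large depth. For ReLU layers and the squared loss, we determine the optimal value within a factor $O((\ln K)^{1/(2L+2)})$. This improves on the known low-rank solutions by a power of $K$ and shows that neural collapse is suboptimal already for two layers.
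\end{abstract}

\tableofcontents

\section{Introduction}

A classifier trained on $K$ classes often maps its training data to the vertices of a regular simplex of dimension $K-1$ \cite{papyan}. The usual explanation of this \emph{neural collapse} (NC) is the unconstrained feature model (UFM), in which the features are free variables and the simplex is the global minimizer \cite{mixon,fang,zhu}.

This explanation breaks down when several regularized layers act on the free features. S\'uken\'ik, Lampert and Mondelli \cite{slm24} found solutions of rank about $\sqrt{2K}$ that beat NC in this \emph{deep} UFM under the squared loss. Garrod and Keating \cite{gk} showed that NC also loses under the cross-entropy (CE) loss. These results leave a basic problem open: \emph{at a given depth, what is the optimal value of the deep UFM, and how many dimensions does an optimal network use?}

We answer this for many classes, with an idea from multi-label learning. Li, Li, Wang and Qu \cite{mlab} proved that the optimal feature of a set of labels is a scaled sum of vectors attached to its tags. They certified optimality by replacing the loss with a tangent plane, which gives a lower bound that is affine in the weight decay term. In our problem each sample has one label and no tags are given. It turns out that a deep network does asymptotically best by creating tags of its own, and that a suitable tangent plane certifies this.

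\paragraph{Our contributions.}
\begin{itemize}[leftmargin=*]
\item \textbf{Asymptotic optimality of tag-wise networks.} Under CE, networks that sum over $\Theta(\ln K)$ hidden tags attain the optimal value up to a factor $1+o(1)$. There is a sharp critical weight decay. We compute it for linear layers and locate it within a factor of two for ReLU layers (Theorem~\ref{thm:main}).
\item \textbf{The geometry that replaces NC.} With linear layers, all global minimizers have an asymptotically flat spectrum in $(\rho_L+o(1))\ln K$ dimensions and are asymptotically self-dual. For both activations, and for arbitrarily small weight decay, each hidden weight matrix has $\Theta(\ln K)$ significant singular values (Theorem~\ref{thm:small}).
\item \textbf{The squared loss.} In the model of \cite{slm24}, the normalized cost of fitting the labels is a power of $\ln K$, whereas it is a power of $K$ for NC and for the solution found there (Theorem~\ref{thm:mse}). Here a small gap remains in the exponent of $\ln K$.
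\end{itemize}

\paragraph{Related works on deep neural collapse.}
Under the squared loss, NC is optimal for deep linear models \cite{dang} and for deep ReLU models with two classes \cite{sml23}. The two-layer ReLU analysis in \cite{tirer} passes through a comparison of nuclear norms before and after the activation, which does not hold for general matrices \cite{sml23}. The counterexample of \cite{slm24} needs at least three layers. It labels the classes by the edges of a complete graph, so in our language it gives each class two tags. The work \cite{gk} also bounds the number of non-negligible singular values as the depth grows, and \cite{gkt} relates low-rank solutions to the softmax codes of \cite{jiang}. More generally, weight decay induces a Schatten quasi-norm in linear networks \cite{dai} and a notion of rank in very deep ReLU networks \cite{jacot}. To our knowledge, the optimal value and dimension of the deep UFM at fixed depth were not known even up to powers of $K$, in any of the cases treated here.

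\paragraph{Related works on tags and label codes.}
The multi-label analysis of \cite{mlab} builds on \cite{zhu} and was extended to imbalanced labels in \cite{ma}. Short codewords for classes are a classical design \cite{ecoc}, and logarithmic dimension is known to suffice for nearly optimal margins \cite{bangachev}. In \cite{jiang}, a dimension smaller than $K-1$ is imposed as a constraint. Our layers are wide, and it is the objective that selects the dimension.

\paragraph{Basic notations.}
We write $[K]=\{1,\dots,K\}$ and $\ln_+x=\max\{\ln x,0\}$. The singular values of $\bm A$ are $s_1(\bm A)\ge s_2(\bm A)\ge\cdots$, its nuclear norm is $\|\bm A\|_*$, and its stable rank is $\sr(\bm A)=\|\bm A\|_F^2/s_1(\bm A)^2$. The depth $L\ge2$ is fixed unless stated otherwise. Positive constants $c,C,K_0$ depend only on $L$ and may change from line to line. The notation $o(\cdot)$ refers to $K\to\infty$.

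\paragraph{Paper organization.}
Section~\ref{sec:problem} defines the model. Section~\ref{sec:main} states the theorems and explains the method, and Section~\ref{sec:conclusion} records what remains open. Complete proofs are in the appendices.

\section{Problem Formulation}\label{sec:problem}

There are $K$ classes with $n$ samples each. The activation $\sigma$ is either the identity $\id$ or the ReLU. The variables are a feature matrix $\Hh\in\R^{d_1\times Kn}$ and weights $\W_l\in\R^{d_{l+1}\times d_l}$ for $l\in[L]$, where $d_1,\dots,d_L\ge K$ and $d_{L+1}=K$. The logits are the columns $\bm z_{k,i}$ of
\[
\Z=\W_L\,\sigma\big(\W_{L-1}\cdots\sigma(\W_1\Hh)\big).
\]

\begin{definition}[Training Loss under the Deep UFM]
Given $\lambda_H,\lambda_1,\dots,\lambda_L>0$, the deep UFM is the problem
\begin{equation}\label{eq:dufm}
\min_{\Hh,\W_1,\dots,\W_L}\ \frac1{Kn}\sum_{k,i}\mathcal L(\bm z_{k,i},k)+\lambda_H\|\Hh\|_F^2+\sum_{l=1}^L\lambda_l\|\W_l\|_F^2 .
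\end{equation}
The loss is either CE, $\mathcal L(\bm z,k)=\ln\sum_je^{z_j}-z_k$, or the squared loss, $\mathcal L(\bm z,k)=\frac12\|\bm z-\bm e_k\|^2$.
\end{definition}

\paragraph{Reduction to one sample per class and one penalty.}
The objective is continuous and coercive, so minimizers exist. For fixed weights, all features of one class minimize the same function. We may therefore keep one feature $\bm h_k$ per class and multiply $\lambda_H$ by $n$. This preserves the optimal value, and any choice of representatives from a minimizer is a minimizer of the reduced problem. From now on $\Hh$ has $K$ columns and $\Z$ is a $K\times K$ matrix.

Multiplying the $L+1$ matrices by positive numbers with product one does not change $\Z$. Such a change of variables turns the reduced problem into
\begin{equation}\label{eq:f}
f^\star=\min\ (g+\tau E),\qquad \tau=\big(K^2n\,\lambda_H\lambda_1\cdots\lambda_L\big)^{\frac1{L+1}},
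\end{equation}
where the average loss $g$ and the \emph{energy} $E$ are
\[
g=\frac1K\sum_{k}\mathcal L(\bm z_k,k),\qquad
E=\frac{\|\Hh\|_F^2}{K}+\sum_{l=1}^{L-1}\|\W_l\|_F^2+\frac{\|\W_L\|_F^2}{K}.
\]
All statements below use these variables.

\paragraph{Gain per unit of energy.}
Under CE the zero network has loss $\ln K$. We call $\Gamma=\ln K-g$ the \emph{gain} of a network and put
\begin{equation}\label{eq:kappa}
\kappa_\sigma=\sup\ \Gamma/E .
\end{equation}
The supremum is over all nonzero networks of depth $L$ with activation $\sigma$, with any number of classes and any widths.

\section{Main Results}\label{sec:main}

The linear model is governed by one scalar function. For $y\ge0$, let $r\in[0,1)$ solve $y=r/(1-r^2)$ and define
\begin{equation}\label{eq:phi}
\phi(y)=\frac r{1+r}+\frac12\ln\frac1{1-r^2}.
\end{equation}
Let $r_L\in(0,1)$ be the unique solution of $\frac{1+r}{r}\ln\frac1{1-r^2}=L-1$, and set
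\[
y_\star=\frac{r_L}{1-r_L^2},\qquad s_\star=y_\star^{1/(L+1)},\qquad \rho_L=\frac{2(1+r_L)}{(L+1)\,r_L}.
\]

\subsection{Logarithmic Neural Collapse}\label{sec:lognc}

We say that a sequence of linear networks, indexed by $K$, exhibits \emph{logarithmic NC} if it has the following three properties. An asterisk marks a departure from ordinary NC.
\begin{enumerate}[leftmargin=*]
\item \textbf{Variability collapse.} In Problem \eqref{eq:dufm}, all samples of a class have the same feature.
\item $(\ast)$ \textbf{Flat spectrum in logarithmic dimension.} The matrices $\Hh/\sqrt K,\W_1,\dots,\W_{L-1},\W_L/\sqrt K$ have the same nonzero singular values $s_1\ge s_2\ge\cdots$, and there is an index set $J$ with
\[
|J|=(\rho_L+o(1))\ln K,\qquad \max_{i\in J}|s_i-s_\star|=o(1),\qquad \sum_{i\notin J}s_i^2=o(\ln K).
\]
\item $(\ast)$ \textbf{Self-duality on these directions.} In a singular value decomposition $\Z=K\sum_is_i^{L+1}\bm u_i\bm v_i^\top$, the classifier side and the feature side agree: $\sum_{i\in J}\|\bm u_i-\bm v_i\|^2=o(|J|)$.
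\end{enumerate}

\subsection{Global Optimality Under the Cross-Entropy Loss}

\subsubsection{Optimal Value and Optimal Dimension}

\begin{theorem}[\textbf{Global Optimum of the Deep UFM}]\label{thm:main}
Consider Problem \eqref{eq:f} with the CE loss and a fixed $\tau>0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The constants \eqref{eq:kappa} satisfy
\[
\kappa_{\id}=\frac{\phi(y_\star)}{(L+1)s_\star^2},\qquad
\frac14e^{-\frac{L-1}{L+1}}\le\kappa_{\id}\le\kappa_{\relu}\le\frac12e^{-\frac{L-1}{L+1}} .
\]
As $L\to\infty$, we have $\kappa_{\id}\to\frac1{4e}$ and $\liminf\kappa_{\relu}\ge\frac1{3e}$.
\item If $\tau>\kappa_\sigma$, the zero network is the only global minimizer, for every $K$. If $\tau<\kappa_\sigma$, then
\[
\frac{\tau}{\kappa_\sigma}\ln K\ \le\ f^\star\ \le\ (1+o(1))\frac{\tau}{\kappa_\sigma}\ln K ,
\]
and every global minimizer has $g=o(\ln K)$ and $E=(1+o(1))\kappa_\sigma^{-1}\ln K$.
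\item If $\sigma=\id$ and $\tau<\kappa_{\id}$, every sequence of global minimizers exhibits logarithmic NC.
\end{enumerate}
\end{theorem}

The next theorem lets $\tau$ be arbitrarily small as a function of $K$, at the price of constant factors.

\begin{theorem}[\textbf{Logarithmic Dimension for All Small Penalties}]\label{thm:small}
Consider Problem \eqref{eq:f} with the CE loss and either activation. Let $K\ge K_0$ and $0<\tau\le\kappa_\sigma/2$. Then
\[
c\,\tau Q\le f^\star\le C\tau Q,\qquad\text{where}\quad Q=(\ln K)^{\frac{L-1}{L+1}}\big(\ln(K/\tau)\big)^{\frac2{L+1}}.
\]
At every global minimizer and for every $l<L$, at least $c\ln K$ singular values of $\W_l$ satisfy
\begin{equation}\label{eq:significant}
s_i(\W_l)^2\ge c\,\|\W_l\|_F^2/\ln K .
\end{equation}
\end{theorem}

\paragraph{The optimal dimension is logarithmic.}
At most $c^{-1}\ln K$ singular values can satisfy \eqref{eq:significant}. Hence there are $\Theta(\ln K)$ of them, and they carry a constant share of $\|\W_l\|_F^2$. This excludes every solution that spreads a hidden weight matrix evenly over a power of $K$ directions, as NC does. For $L=2,3,4$, the linear constants are $\rho_L\approx1.89,\ 1.16,\ 0.86$ and $\kappa_{\id}\approx0.209,\ 0.161,\ 0.141$.

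\paragraph{A sharp critical weight decay.}
In the original variables, the threshold for the geometric mean of the penalties is $\kappa_\sigma(K^2n)^{-1/(L+1)}$. Above it nothing is learned. A constant factor below it, the loss of a minimizer has already dropped from $\ln K$ to $o(\ln K)$.

\paragraph{The nonlinearity matters.}
For large $L$ we have $\kappa_{\relu}>\kappa_{\id}$. The ReLU model therefore cannot be reduced to the linear model, even to first order.

\subsubsection{Proof Ideas and Comparison with Multi-label NC}

We follow the plan of \cite{mlab}: bound the loss by a tangent plane, convert the resulting bilinear term into squared norms, and match the bound with tag-wise sums. Each step needs a change.

\begin{itemize}[leftmargin=*]
\item \textbf{The point of tangency adapts to the network.} In \cite{mlab} it has one in-group and one out-group value, which gives a bound that is tight at full dimension. We use a doubly stochastic rescaling of a Gaussian kernel on the classes and obtain
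\[
g\ \ge\ \ln K-\sum_i\phi\big(s_i(\Z)/K\big)
\]
for every logit matrix (Lemma~\ref{lem:spectral}). The function $\phi$ is an entropic transport cost between Gaussians \cite{janati}, and our use of positive definiteness is akin to \cite{feydy}.
\item \textbf{The bound passes through nonlinear layers.} For the ReLU, the tangent plane is taken at the posterior of the class given noisy observations of the layers (Lemma~\ref{lem:layers}). This uses successive refinement from source coding \cite{equitz}. The link between gain and mutual information is familiar from contrastive learning \cite{oord}.
\item \textbf{The tags are hidden.} Each class receives independent random tags, and logits are summed tag by tag. Shannon's random coding argument \cite{cover} shows that the ratio of gain to energy of a single tag carries over to the whole network (Lemma~\ref{lem:tags}). A scalar Gaussian tag has gain exactly $\phi(y)$.
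\end{itemize}

\subsection{ReLU Layers Under the Squared Loss}

\begin{theorem}[\textbf{Optimal Value Under the Squared Loss}]\label{thm:mse}
Consider Problem \eqref{eq:f} with the squared loss, $\sigma=\relu$, $K\ge K_0$ and $d_L\ge4K+4$. For all $\tau>0$,
\[
c\min\Big\{1,\ \tau(\ln K)^{\frac{2L}{2L+2}}\Big\}\ \le\ f^\star\ \le\ C\min\Big\{1,\ \tau(\ln K)^{\frac{2L+1}{2L+2}}\Big\}.
\]
If $\tau\le c/\ln K$, every global minimizer satisfies $\prod_{l<L}\sr(\W_l)\le C(\ln K)^{L+1/2}$.
\end{theorem}

In the collapsed solution each $\W_l$ has stable rank $K$, and the solution of \cite{slm24} has a hidden weight matrix of stable rank at least of order $\sqrt K$. By inequality \eqref{eq:trace} below, both need an energy that is a power of $K$. The theorem includes $L=2$. Thus the collapsed solution is not optimal in wide two-layer ReLU models with many classes and $\tau\le c/\ln K$.

\section{Conclusion}\label{sec:conclusion}

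With many classes and the CE loss, the deep UFM is solved to first order by treating each class as a collection of hidden tags. The relevant dimension is of order $\ln K$ rather than $K$. Three questions remain.

\paragraph{The ReLU constant.} We have no closed form for $\kappa_{\relu}$. We conjecture that it tends to $1/(3e)$ with the depth.

\paragraph{The last factor for the squared loss.} The bounds in Theorem~\ref{thm:mse} differ by $(\ln K)^{1/(2L+2)}$, and we have not closed this gap.

\paragraph{Finite $K$ and training.} Our description of minimizers is asymptotic and spectral. It does not give their algebraic rank, or show that each is exactly a tag-wise network. It also does not say whether gradient descent finds them.

\appendix
\section*{Organization of Appendices}
Appendix~\ref{app:main} proves Theorem~\ref{thm:main}, Appendix~\ref{app:small} proves Theorem~\ref{thm:small}, and Appendix~\ref{app:mse} proves Theorem~\ref{thm:mse}. Each begins with the proof of the theorem and then supplies the lemmas. No lemma depends on a theorem.

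\section{Optimality Under the Cross-Entropy Loss}\label{app:main}

\subsection{Additional notations}

\paragraph{Normalized factors.}
Let $\bm w_k^\top$ be the $k$-th row of $\W_L$. Put $\bm M_0=\Hh/\sqrt K$, $\bm M_l=\W_l$ for $1\le l<L$, and $\bm M_L=\W_L/\sqrt K$. Let $\Pi=\prod_{l=0}^L\|\bm M_l\|_F$. By the AM--GM inequality,
\begin{equation}\label{eq:amgm}
E\ge(L+1)\,\Pi^{2/(L+1)} .
\end{equation}
If $\Pi>0$, equality holds after a rescaling that preserves $\Z$.

\paragraph{Tangent planes.}
The tangent planes of the log-sum-exp function give, for every probability vector $\bm p$,
\begin{equation}\label{eq:tangent}
\ln\sum_je^{z_j}\ge\sum_jp_j(z_j-\ln p_j).
\end{equation}

\paragraph{The Mehler kernel.}
For $y=r/(1-r^2)$, define $A_y:\R^2\to(0,\infty)$ by
\begin{equation}\label{eq:mehler}
\ln A_y(\xi,\eta)=-\frac y2(\xi-\eta)^2+\frac{r}{2(1+r)}(\xi^2+\eta^2)+\frac12\ln\frac1{1-r^2}.
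\end{equation}
Mehler's formula states that $A_y(\xi,\eta)=1+\sum_{j\ge1}r^j\psi_j(\xi)\psi_j(\eta)$, where the $\psi_j$ are the Hermite polynomials orthonormal under $N(0,1)$. Hence $A_y-1$ is a positive semidefinite kernel, and $\E_{\eta\sim N(0,1)}A_y(\xi,\eta)=1$.

\paragraph{Tags.}
A \emph{tag} consists of a random variable $\omega$, square-integrable vectors $\bm h(\omega),\bm w(\omega)$, a square-integrable scalar $b(\omega)$, and a map
\[
F(\bm h)=\sigma\big(\bm V_{L-1}\cdots\sigma(\bm V_1\bm h+\bm\beta_1)\cdots+\bm\beta_{L-1}\big).
\]
Its score is $z(\omega',\omega)=\langle\bm w(\omega'),F(\bm h(\omega))\rangle+b(\omega')$. With $\omega'$ an independent copy of $\omega$, we require
\[
\iota(\omega)=z(\omega,\omega)-\ln\E_{\omega'}e^{z(\omega',\omega)}
\]
to be integrable. The gain and the energy of the tag are
\[
\Gamma_0=\E\,\iota(\omega),\qquad E_0=\E\|\bm h\|^2+\sum_l\|\bm V_l\|_F^2+\E\|\bm w\|^2 .
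\]
Biases are free inside a tag, although the networks in \eqref{eq:f} have none. Every network defines a tag with $\Gamma_0=\Gamma$ and $E_0=E$, by letting $\omega$ be a uniformly random class.

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $R(y)=\phi(y)/\big((L+1)y^{2/(L+1)}\big)$. By Lemma~\ref{lem:phi}, its maximum is $R(y_\star)$.

\emph{Upper bounds in (i).} Apply Lemma~\ref{lem:layers} with $\alpha=\frac12e^{-(L-1)/(L+1)}$ and $t_l=2e\alpha$ for all $l$. Since $\ln_+x\le x/e$, it gives $\Gamma\le\alpha E$ for both activations.

For $\sigma=\id$ we have $\Z/K=\bm M_L\cdots\bm M_0$. Put $y_i=s_i(\Z)/K$. H\"older's inequality for Schatten quasi-norms gives $\sum_iy_i^{2/(L+1)}\le\Pi^{2/(L+1)}$. By Lemma~\ref{lem:spectral} and \eqref{eq:amgm},
\[
\Gamma\le\sum_i\phi(y_i)\le R(y_\star)(L+1)\sum_iy_i^{2/(L+1)}\le R(y_\star)E .
\]

\emph{Lower bounds in (i).} By Lemma~\ref{lem:tags}, it suffices to exhibit tags. For $\sigma=\id$, take
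\[
\omega\sim N(0,1),\quad h=w=s_\star\omega,\quad V_l=s_\star,\quad\beta_l=0,\quad b=-\tfrac12r_Ly_\star\omega^2 .
\]
By \eqref{eq:mehler}, the difference $z(\omega',\omega)-\ln A_{y_\star}(\omega',\omega)$ depends only on $\omega$. Therefore $\iota(\omega)=\ln A_{y_\star}(\omega,\omega)$ and $\Gamma_0=\phi(y_\star)$. Since $E_0=(L+1)s_\star^2$, we obtain $\kappa_{\id}=R(y_\star)$. Lemma~\ref{lem:phi} now gives the lower bound on $\kappa_{\id}$ and its limit.

Next regard any linear network as a tag. It has finitely many inputs, so we can successively add biases that make all pre-activations nonnegative. With the ReLU, we then have $F(\bm h_k)=\W_{L-1}\cdots\W_1\bm h_k+\bm v$ for a fixed vector $\bm v$. The choice $b(k)=-\langle\bm w_k,\bm v\rangle$ restores the original scores. Thus $\kappa_{\relu}\ge\kappa_{\id}$.

For the last claim of (i), let $q=\lceil e^{(L+1)/3}\rceil$ and $s=(2q^{3/2})^{1/(L+1)}$. Take $\omega$ uniform on $[q]$, $h=s\omega/q$, $b=0$, and scalar layers $V_1=\dots=V_{L-2}=s$ without biases. The last hidden layer has two neurons for each $j\in[q]$. Their weights are $\pm s/\sqrt{2q}$, and their biases make both pre-activations vanish at $\omega=j$. Let $\bm w(j)$ equal $-s/\sqrt2$ on these two neurons and zero elsewhere. Then $z(j,\omega)=-|j-\omega|$. Since $\sum_{i\in\mathbb Z}e^{-|i|}<3$, we have $\Gamma_0\ge\ln(q/3)$, while $E_0\le(L+1)s^2$. As $L\to\infty$ we have $s^2\to e$, so $\liminf\Gamma_0/E_0\ge1/(3e)$.

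\emph{Part (ii).} Write $\kappa=\kappa_\sigma$, so that every network satisfies $\ln K-g\le\kappa E$. If $\tau>\kappa$, then $g+\tau E\ge\ln K+(\tau-\kappa)E$, and zero is the only minimizer. If $\tau<\kappa$, then
\begin{equation}\label{eq:affine}
g+\tau E\ge\frac\tau\kappa\ln K+\Big(1-\frac\tau\kappa\Big)g ,
\end{equation}
which gives the lower bound on $f^\star$. For the upper bound, apply Lemma~\ref{lem:tags} to any network with positive gain, regarded as a tag. The resulting widths are at most $K$ for large $K$, so $\limsup f^\star/\ln K\le\tau E_0/\Gamma_0$. Now let $\Gamma_0/E_0$ approach $\kappa$. At a minimizer, \eqref{eq:affine} then forces $g=o(\ln K)$, and $E=(f^\star-g)/\tau$ has the stated size.

\emph{Part (iii).} For fixed weights, the objective \eqref{eq:dufm} is strictly convex in each feature. This gives variability collapse.

Replacing $(\bm M_l,\bm M_{l-1})$ by $(\bm M_l\bm B^{-1},\bm B\bm M_{l-1})$ preserves $\Z$. Differentiating $E$ at $\bm B=\I$ shows that a minimizer satisfies $\bm M_l^\top\bm M_l=\bm M_{l-1}\bm M_{l-1}^\top$. So the factors share their nonzero singular values $s_i$. Moreover $\Z\Z^\top/K^2=(\bm M_L\bm M_L^\top)^{L+1}$, which gives $y_i=s_i^{L+1}$. By Lemma~\ref{lem:spectral} and part (ii),
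\[
(L+1)\sum_is_i^2\big(\kappa-R(y_i)\big)=\kappa E-\sum_i\phi(y_i)\le\kappa E-\Gamma=o(\ln K).
\]
Each summand is nonnegative. By Lemma~\ref{lem:phi}, $\kappa-R$ is bounded away from zero outside any neighborhood of $y_\star$. Hence, if $\varepsilon_K\to0$ slowly enough, the set $J=\{i:|s_i-s_\star|\le\varepsilon_K\}$ satisfies $\sum_{i\notin J}s_i^2=o(\ln K)$. Since $E=(L+1)\sum_is_i^2$, we get
\[
|J|=\frac{(1+o(1))\ln K}{\kappa(L+1)s_\star^2}=\frac{(1+o(1))\ln K}{\phi(y_\star)}=(\rho_L+o(1))\ln K .
\]

It remains to prove self-duality. Let $\mu_i\le y_i$ be as in Lemma~\ref{lem:spectral}. We have
\[
\sum_i\phi(\mu_i)\ge\Gamma=(1-o(1))|J|\,\phi(y_\star),\qquad
\sum_{i\notin J}\phi(\mu_i)\le\kappa(L+1)\sum_{i\notin J}s_i^2=o(|J|).
\]
Also $\mu_i\le y_\star+o(1)$ on $J$, and $\phi$ is strictly increasing. So $(1-o(1))|J|$ of the $\mu_i$ are at least $y_\star-o(1)$.

Let $\bm U,\bm V$ have the columns $\bm u_i,\bm v_i$ for $i\in J$. The matrix $\Z/K-y_\star\bm U\bm V^\top$ is the sum of a matrix of rank $o(|J|)$ and a matrix of operator norm $o(1)$. By Weyl's inequalities, the symmetric part of $\bm U\bm V^\top$ has $(1-o(1))|J|$ eigenvalues that are at least $1-o(1)$. This symmetric part is dominated by the positive semidefinite matrix $\frac14(\bm U+\bm V)(\bm U+\bm V)^\top$, whose trace is therefore at least $(1-o(1))|J|$. Finally,
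\[
\|\bm U-\bm V\|_F^2=4|J|-\|\bm U+\bm V\|_F^2=o(|J|).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:phi}
The function $\phi$ is strictly increasing. The function $R$ is strictly increasing on $(0,y_\star]$ and strictly decreasing on $[y_\star,\infty)$. Moreover, $\phi(y_\star)=1/\rho_L$ and
\[
\frac14e^{-\frac{L-1}{L+1}}\le R(y_\star)\le\frac1{4e}+\frac1{L+1}.
\]
\end{lemma}

\begin{proof}
Differentiating $\phi$ and $y$ with respect to $r$ gives $\phi'(y)=1-r$. Hence $y\phi'(y)=r/(1+r)$ and
\[
\frac{\phi(y)}{y\phi'(y)}=1+\frac{1+r}{2r}\ln\frac1{1-r^2}.
\]
The right side increases strictly from $1$ to $\infty$, as its power series in $r$ shows. We have $R'(y)>0$ exactly when it is less than $(L+1)/2$, and equality occurs at $r=r_L$. This proves the monotonicity claims and the formula for $\phi(y_\star)$.

Since $-\ln r\ge1-r$, we have
\[
\phi(y)-\tfrac12\ln(ey)=-\tfrac12\ln r-\frac{1-r}{2(1+r)}\ge0 .
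\]
Evaluating $R$ at $y=e^{(L-1)/2}$ gives the lower bound. For $y\le1$, the bound $\phi(y)\le y$ gives $R(y)\le1/(L+1)$. For $y\ge1$, the identity $1/(1-r^2)=1+ry$ gives $\phi(y)\le1+\frac12\ln y$. The upper bound follows because $\frac12\ln y\le\frac{L+1}{4e}y^{2/(L+1)}$.
\end{proof}

\begin{lemma}[Spectral tangent bound]\label{lem:spectral}
Let $\Z\in\R^{K\times K}$, and let $\mu_1\ge\mu_2\ge\cdots$ be the positive parts of the eigenvalues of $(\Z+\Z^\top)/(2K)$. Then $\mu_i\le s_i(\Z)/K$ and
\[
\Gamma\le\sum_i\phi(\mu_i)\le\sum_i\phi\big(s_i(\Z)/K\big).
\]
\end{lemma}

\begin{proof}
The bound $\mu_i\le s_i(\Z)/K$ is the Fan--Hoffman inequality \cite{bhatia}. It remains to bound $\Gamma$.

For each $i$ with $\mu_i>0$, let $\bm\xi_i\in\R^K$ be the corresponding member of an orthogonal eigenbasis, normalized by $\|\bm\xi_i\|^2=K$. Define
\[
A_{jk}=\prod_iA_{\mu_i}(\xi_{ij},\xi_{ik}),\qquad D_{jk}=\sum_i\frac{\mu_i}2(\xi_{ij}-\xi_{ik})^2 .
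\]
By Mehler's formula and the Schur product theorem, $\bm A\succeq\bm1\bm1^\top$. The entries of $\bm A$ are positive, so $\frac12\bm a^\top\bm A\bm a-\sum_k\ln a_k$ has a minimizer $\bm a$ in the open positive orthant. Its first-order condition says that the symmetric matrix $P_{jk}=a_jA_{jk}a_k$ is doubly stochastic. Therefore $K=\bm a^\top\bm A\bm a\ge(\sum_ka_k)^2$, and by concavity of the logarithm,
\begin{equation}\label{eq:scaling}
-\frac2K\sum_k\ln a_k\ge\ln K .
\end{equation}

Apply \eqref{eq:tangent} to each column of $\Z$, using the corresponding column of $\bm P$. This gives
\[
Kg\ge-\sum_{j,k}P_{jk}\ln P_{jk}-\langle\I-\bm P,\Z\rangle .
\]
The matrix $\I-\bm P$ is symmetric and positive semidefinite, and $(\Z+\Z^\top)/2\preceq\sum_i\mu_i\bm\xi_i\bm\xi_i^\top$. Hence
\[
\langle\I-\bm P,\Z\rangle\le\sum_i\mu_i\,\bm\xi_i^\top(\I-\bm P)\bm\xi_i=\sum_{j,k}P_{jk}D_{jk}.
\]
Substituting $\ln P_{jk}=\ln a_j+\ln a_k+\ln A_{jk}$, we get
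\[
g\ge-\frac2K\sum_k\ln a_k-\frac1K\sum_{j,k}P_{jk}\big(\ln A_{jk}+D_{jk}\big).
\]
In the last sum, $D_{jk}$ cancels the first term of \eqref{eq:mehler}. Since $\frac1K\sum_{j,k}P_{jk}(\xi_{ij}^2+\xi_{ik}^2)=2$, the remaining terms add up to $\sum_i\phi(\mu_i)$. Now use \eqref{eq:scaling}.
\end{proof}

\begin{lemma}[Layerwise tangent bound]\label{lem:layers}
Let $\alpha,t_1,\dots,t_{L-1}>0$ satisfy $4\alpha^2t_1\cdots t_{L-1}=1$. For either activation, every network satisfies
\[
\Gamma\le\alpha\big(\|\bm M_0\|_F^2+\|\bm M_L\|_F^2\big)+\frac12\sum_{l=1}^{L-1}\sum_i\ln_+\!\big(t_l\,s_i(\W_l)^2\big).
\]
\end{lemma}

\begin{proof}
Let $k$ be a uniformly random class, $\bm x_0=\bm h_k$, and $\bm x_l=\sigma(\W_l\bm x_{l-1})$. We construct random observations $U_0,\dots,U_{L-1}$, with $U_0$ constant. Write $\delta_l=\E\|\bm x_l-\E[\bm x_l\mid U_l]\|^2$, and let $\mathsf I$ denote mutual information. We will arrange that
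\begin{equation}\label{eq:refine}
\delta_l\le\frac{\delta_{l-1}}{t_l},\qquad
\mathsf I(k;U_l)\le\mathsf I(k;U_{l-1})+\frac12\sum_i\ln_+q_i,\qquad\text{where } q_i=t_l\,s_i(\W_l)^2 .
\end{equation}

Given $U_{l-1}$, let $\eta_i$ be the coordinates of $\bm x_{l-1}-\E[\bm x_{l-1}\mid U_{l-1}]$ along the right singular vectors of $\W_l$. Put $\nu_i=\E\eta_i^2$, so that $\sum_i\nu_i\le\delta_{l-1}$. For each $i$ with $q_i>1$ and $\nu_i>0$, observe $Y_i=\eta_i+N_i$, with fresh independent noise $N_i\sim N(0,\nu_i/(q_i-1))$. Let $U_l=(U_{l-1},(Y_i)_i)$.

The $\eta_i$ are functions of $(k,U_{l-1})$, and a Gaussian maximizes differential entropy for a given second moment. So the added information is at most
\[
\sum_i\frac12\ln\frac{\E Y_i^2}{\E N_i^2}=\sum_i\frac12\ln q_i ,
\]
where the sums run over the observed indices. Estimate an observed $\eta_i$ by $(1-1/q_i)Y_i$, which has mean squared error $\nu_i/q_i$. Estimate the other $\eta_i$ by zero. This gives a function of $U_l$ that estimates $\W_l\bm x_{l-1}$ with mean squared error
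\[
\sum_i\frac{s_i(\W_l)^2\,\nu_i}{\max\{1,q_i\}}\le\frac{\delta_{l-1}}{t_l}.
\]
Applying the $1$-Lipschitz map $\sigma$ does not increase the error, and the conditional mean is the best estimator. This proves \eqref{eq:refine}.

Let $U=U_{L-1}$ and $\bm x=\bm x_{L-1}$. Apply \eqref{eq:tangent} to the logits $z_j=\langle\bm w_j,\bm x\rangle$, with $\bm p$ the posterior distribution of $k$ given $U$. The expected entropy of $\bm p$ is $\ln K-\mathsf I(k;U)$, so taking expectations yields
\[
\Gamma\le\mathsf I(k;U)+\E\big\langle\bm w_k-\E[\bm w_k\mid U],\bm x\big\rangle
=\mathsf I(k;U)+\E\big\langle\bm w_k,\bm x-\E[\bm x\mid U]\big\rangle .
\]
By the AM--GM inequality, the last term is at most $\alpha\|\bm M_L\|_F^2+\delta_{L-1}/(4\alpha)$. Finally, \eqref{eq:refine} bounds $\mathsf I(k;U)$ and gives $\delta_{L-1}\le4\alpha^2\delta_0\le4\alpha^2\|\bm M_0\|_F^2$.
\end{proof}

\begin{lemma}[Tag-wise sums]\label{lem:tags}
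Fix a tag with $\Gamma_0>0$. For every $K$ there is a random network without biases, with $K$ classes and hidden widths $O(\ln K)$, such that
\[
\E g=o(\ln K),\qquad \E E=(1+o(1))\frac{E_0}{\Gamma_0}\ln K .
\]
Here the implied constants depend on the tag. In particular, $\kappa_\sigma\ge\Gamma_0/E_0$.
\end{lemma}

\begin{proof}
Subtracting a constant from $b$ does not change $\iota$, so assume $\E b=0$. Put $m=\lceil\ln K/\Gamma_0\rceil$ and $B=m^{1/4}$. Draw independent copies $\omega_{kt}$ of $\omega$ for $k\in[K]$ and $t\in[m]$, and set
\[
\bm h_k=\big(\bm h(\omega_{k1}),\dots,\bm h(\omega_{km}),B\big),\qquad
\bm w_k=\Big(\bm w(\omega_{k1}),\dots,\bm w(\omega_{km}),\frac1B\sum_tb(\omega_{kt})\Big).
\]
For $l<L$, let $\W_l$ be the linear map
\[
(\bm x_1,\dots,\bm x_m,x_0)\mapsto\big(\bm V_l\bm x_1+\tfrac{x_0}B\bm\beta_l,\ \dots,\ \bm V_l\bm x_m+\tfrac{x_0}B\bm\beta_l,\ x_0\big).
\]
The last coordinate equals $B$ in every layer and supplies the biases. Thus the logits are the tag-wise sums
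\[
Z_{jk}=\sum_{t=1}^mz(\omega_{jt},\omega_{kt}).
\]
The expected energy is
\[
mE_0+B^2+(L-1)+\frac m{B^2}\Big(\sum_l\|\bm\beta_l\|^2+\E b^2\Big)=mE_0+O(\sqrt m).
\]

Condition on the tags of class $k$ and put $S=\sum_t\iota(\omega_{kt})$. For $j\ne k$, independence shows that $e^{Z_{jk}-Z_{kk}}$ has conditional mean $e^{-S}$. By Jensen's inequality, the bound $\ln K\le m\Gamma_0$, and the law of large numbers in $L^1$,
\[
\E g\le\E\ln\big(1+Ke^{-S}\big)\le\ln2+\E|S-m\Gamma_0|=o(m).
\]
For the last assertion, take expectations in $\ln K-g\le\kappa_\sigma E$ and let $K\to\infty$.
\end{proof}

\section{Small Weight Decay}\label{app:small}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Put $\Lambda=\ln(K/\tau)$. Then $Q=(\Lambda/\ln K)^{2/(L+1)}\ln K$ and $\ln K\le Q\le\Lambda$.

\emph{Upper bound.} Take $\bm X$ and $m$ from Lemma~\ref{lem:sets}. Let $\Hh=\bm X$, $\W_l=\I_{4m}$ for $l<L$, and $\W_L=2\Lambda\bm X^\top$, padded with zeros. Since $\bm X$ is nonnegative, both activations give $Z_{kk}-Z_{jk}\ge\Lambda$ for $j\ne k$. Hence $g\le Ke^{-\Lambda}=\tau$. Also $\Pi=2\Lambda(4m)^{(L-1)/2}$. Rescaling to equality in \eqref{eq:amgm} gives $f^\star\le C\tau Q$.

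\emph{Rescaling a minimizer.} Take a global minimizer. We claim that there is $\theta>0$ with $\theta^2\le C\ln K/Q$ such that multiplying all its matrices by $\theta$ gives a network with gain $\Gamma'\ge\frac13\ln K$.

If $\tau\ge K^{-4}$, then $Q\le5\ln K$ and we take $\theta=1$. The optimal value is nondecreasing in $\tau$. So Theorem~\ref{thm:main}(ii), applied at $\kappa_\sigma/2$, gives $g\le f^\star\le\frac23\ln K$ for $K\ge K_0$.

If $\tau<K^{-4}$, then $\Lambda\le\frac54\ln(1/\tau)$. For $K\ge K_0$, the loss of each class is at most
\[
Kf^\star\le C\tau^{3/4}\ln(1/\tau)\le\tfrac12\sqrt\tau .
\]
Hence $e^{Z_{jk}-Z_{kk}}\le\sqrt\tau$, and so $Z_{kk}-Z_{jk}\ge\frac25\Lambda$, for all $j\ne k$. Choose $\theta^{L+1}=5\ln K/(2\Lambda)$. All these differences then become at least $\ln K$, and the loss becomes at most $\ln2$. This proves the claim.

\emph{Lower bound.} The energy $E'$ of the rescaled network satisfies
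\[
\frac{\ln K}{3\kappa_\sigma}\le E'\le\frac{\theta^2f^\star}\tau\le C_1\ln K ,
\]
where $C_1$ depends only on $L$. The first two inequalities give $f^\star\ge c\tau Q$.

\emph{Singular values.} Fix $l<L$ and write $s_i=s_i(\theta\W_l)$. Apply Lemma~\ref{lem:layers} to the rescaled network, with $\alpha=1/(6C_1)$ and $t_j=2e\alpha$ for $j\ne l$. The remaining parameter $T=t_l$ is determined by the constraint and depends only on $L$. All terms except that of layer $l$ add up to at most $\alpha E'\le\frac16\ln K$. Let $N$ be the number of indices with $Ts_i^2>1$. Using $\frac12\ln x\le\sqrt x$ and the Cauchy--Schwarz inequality,
\[
\frac16\ln K\le\frac12\sum_{i\le N}\ln(Ts_i^2)\le\sqrt T\sum_{i\le N}s_i\le\sqrt{TNC_1\ln K}.
\]
So $N\ge\ln K/(36TC_1)$. Each of these singular values satisfies $s_i^2>1/T\ge\|\theta\W_l\|_F^2/(TC_1\ln K)$, which is \eqref{eq:significant}.
\end{proof}

\begin{lemma}[Label sets for the classes]\label{lem:sets}
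Let $m=\lceil16\ln K\rceil$. There is a nonnegative matrix $\bm X\in\R^{4m\times K}$ whose columns are unit vectors with $0\le\langle\bm x_j,\bm x_k\rangle\le\frac12$ for $j\ne k$.
\end{lemma}

\begin{proof}
Split $[4m]$ into $m$ groups of four. For each class $k$, form a set $S_k$ by choosing one element from each group, uniformly and independently. Hoeffding's inequality gives $\Pr(|S_j\cap S_k|>m/2)\le e^{-m/8}\le K^{-2}$. So for some outcome, all pairwise intersections have size at most $m/2$. Take the scaled tag-wise sums $\bm x_k=m^{-1/2}\sum_{a\in S_k}\bm e_a$.
\end{proof}

\section{Optimality Under the Squared Loss}\label{app:mse}

\begin{proof}[Proof of Theorem~\ref{thm:mse}]
Here $g=\frac1{2K}\|\Z-\I\|_F^2$. The zero network has value $1/2$. The network of Lemma~\ref{lem:fit}, rescaled to equality in \eqref{eq:amgm}, has value at most $C\tau(\ln K)^{(2L+1)/(2L+2)}$. This proves the upper bound. By Lemma~\ref{lem:width} and \eqref{eq:amgm}, every network has $g>1/128$ or $E\ge c(\ln K)^{L/(L+1)}$. This proves the lower bound.

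If $g\le1/8$, then $\frac1K\sum_k(1-Z_{kk})^2\le\frac14$. The Cauchy--Schwarz inequality and $\|\sigma(\bm x)\|\le\|\bm x\|$ give
\begin{equation}\label{eq:trace}
\frac12\le\frac{\tr\Z}K\le\|\bm M_0\|_F\|\bm M_L\|_F\prod_{l<L}s_1(\W_l)
\le\Big(\frac E{L+1}\Big)^{\frac{L+1}2}\prod_{l<L}\sr(\W_l)^{-1/2}.
\end{equation}
For $\tau\le c/\ln K$, the upper bound shows that a minimizer has $g\le1/8$ and $E\le f^\star/\tau\le C(\ln K)^{(2L+1)/(2L+2)}$. Substituting this into \eqref{eq:trace} completes the proof.
\end{proof}

\begin{lemma}\label{lem:fit}
For $K\ge K_0$ and the widths allowed in Theorem~\ref{thm:mse}, there is a ReLU network with $\Z=\I$ and $\Pi^2\le C(\ln K)^{L+1/2}$.
\end{lemma}

\begin{proof}
Take $\bm X$ and $m$ from Lemma~\ref{lem:sets}, and let $\bm u\sim N(0,\I_{4m})$. Put $G_{jk}=\E[\sigma(\langle\bm u,\bm x_j\rangle)\sigma(\langle\bm u,\bm x_k\rangle)]$. With $\vartheta=\langle\bm x_j,\bm x_k\rangle$, the arc-cosine formula \cite{cho} reads
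\[
2\pi G_{jk}=\sqrt{1-\vartheta^2}+\vartheta\Big(\frac\pi2+\arcsin\vartheta\Big)
=1+\frac\pi2\vartheta+\sum_{p\ge1}\frac{\binom{2p}p}{4^p(2p-1)^2}\,\vartheta^{2p}.
\]
We bound the smallest eigenvalue of $\bm G$ through entrywise powers, as in \cite{nguyen}. Every entrywise power of $\bm X^\top\bm X$ is positive semidefinite. If $4^p\ge2K$, the power $2p$ has unit diagonal and off-diagonal row sums at most $1/2$, so it dominates $\I/2$. Its coefficient is at least $cp^{-5/2}$. Summing over these $p$ gives $\bm G\succeq c(\ln K)^{-3/2}\I$.

We now pass to finitely many neurons. We use the following case of the theorem of Batson, Spielman and Srivastava \cite{bss}. If $\bm B=\sum_i\bm v_i\bm v_i^\top$ is a finite sum with $\bm v_i\in\R^N$, then there are weights $\gamma_i\ge0$, at most $4N$ of them nonzero, such that $\bm B\preceq\sum_i\gamma_i\bm v_i\bm v_i^\top\preceq9\bm B$.

Let $\bm v(\bm u)=(\sigma(\bm X^\top\bm u),\|\bm u\|)\in\R^{K+1}$ and $\bm B=\E[\bm v(\bm u)\bm v(\bm u)^\top]$. In finite dimension, an expectation is a finite convex combination of values of the random variable, so the theorem applies. Since $\bm v$ is positively homogeneous, all weights can be absorbed into its arguments. We obtain at most $4K+4$ vectors $\bm u_i$ with
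\[
\bm B\preceq\sum_i\bm v(\bm u_i)\bm v(\bm u_i)^\top\preceq9\bm B .
\]
Use them as the rows of $\W_{L-1}$, and put $\bm F=\sigma(\W_{L-1}\bm X)$. The leading $K\times K$ block gives $\bm F^\top\bm F\succeq\bm G$. The last diagonal entry gives $\|\W_{L-1}\|_F^2\le36m$.

Finally, set $\Hh=\bm X$, $\W_1=\dots=\W_{L-2}=\I_{4m}$ and $\W_L=(\bm F^\top\bm F)^{-1}\bm F^\top$. Then $\Z=\I$ and $\|\W_L\|_F^2/K\le C(\ln K)^{3/2}$. Hence $\Pi^2\le(4m)^{L-2}\cdot36m\cdot C(\ln K)^{3/2}$.
\end{proof}

\begin{lemma}\label{lem:width}
For $K\ge K_0$, every ReLU network with squared loss $g\le1/128$ has $\Pi\ge c(\ln K)^{L/2}$.
\end{lemma}

\begin{proof}
Note that $\Pi>0$. By Markov's inequality, at least $K/4$ classes satisfy all of
\[
\|\bm z_k-\bm e_k\|^2\le\tfrac1{16},\qquad\|\bm h_k\|\le2\|\bm M_0\|_F,\qquad\|\bm w_k\|\le2\|\bm M_L\|_F .
\]

\emph{Many classes lie in a small ball.} Sudakov's inequality \cite{vershynin} states that a set of Gaussian width $w$ can be covered by $\exp(Cw^2/\varepsilon^2)$ balls of radius $\varepsilon$. The image under a matrix $\W$ of a ball of radius $\delta$ has Gaussian width at most $\delta\|\W\|_F$. It can therefore be covered by at most $K^{1/(4L)}$ balls of radius $C\delta\|\W\|_F/\sqrt{\ln K}$. The ReLU maps each ball into a ball of the same radius.

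Apply this and the pigeonhole principle to layers $1,\dots,L-2$. We obtain a set $T$ of the classes above whose inputs to $\W_{L-1}$ have the form
\[
\bm a+\delta\bm\xi_k,\qquad\|\bm\xi_k\|\le1,\qquad
\delta=C\,\|\bm M_0\|_F\prod_{l=1}^{L-2}\frac{\|\W_l\|_F}{\sqrt{\ln K}} .
\]
At least $K^{3/4}/4$ classes are retained, so we may assume that $N=|T|$ is a multiple of four with $N\ge\sqrt K$.

\emph{Polynomial approximation on this ball.} Put $\Delta=\delta\|\W_{L-1}\|_F$ and $p=\lfloor\frac18\ln K\rfloor$. For each nonzero row $\bm u_i$ of $\W_{L-1}$, the function
\[
t\mapsto\frac{\sigma(\langle\bm u_i,\bm a\rangle+\delta\|\bm u_i\|t)-\sigma(\langle\bm u_i,\bm a\rangle)}{\delta\|\bm u_i\|}
\]
is $1$-Lipschitz and bounded by $1$ on $[-1,1]$. By Jackson's theorem, it is uniformly within $C/p$ of a polynomial $\sum_{j=0}^p\gamma_{ij}t^j$ there. The Chebyshev coefficients of this polynomial are bounded by a constant. The absolute values of the coefficients of the $j$-th Chebyshev polynomial sum to at most $3^j$. Hence $|\gamma_{ij}|\le C3^p$.

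Let $\bm F$ be the matrix of last hidden features of the classes in $T$. Then
\[
\bm F=\sigma(\W_{L-1}\bm a)\bm1^\top+\sum_{j=0}^p\bm F_j+\bm R,\qquad
(\bm F_j)_{ik}=\delta\|\bm u_i\|\,\gamma_{ij}\Big\langle\frac{\bm u_i}{\|\bm u_i\|},\bm\xi_k\Big\rangle^j ,
\]
where $\|\bm R\|_F\le C\Delta\sqrt N/p$. Since $\bm R$ has $N$ columns, $\|\bm R\|_*\le C\Delta N/p$.

Through $j$-th tensor powers, $\bm F_j$ is a product of two matrices with Frobenius norms at most $C3^p\Delta$ and $\sqrt N$. So $\|\bm F_j\|_*\le C3^p\Delta\sqrt N$. For $K\ge K_0$ we have $p(p+1)3^p\le K^{1/4}\le\sqrt N$. Thus $\bm F$ differs from a matrix of rank at most one by a matrix of nuclear norm at most $C\Delta N/p$. It follows that
\[
s_{N/4+1}(\bm F)\le C\Delta/\ln K .
\]

\emph{Comparison with the identity.} Let $\W$ consist of the rows of $\W_L$ indexed by $T$. Then $\|\W\|_F^2\le4N\|\bm M_L\|_F^2$, so $s_{N/4}(\W)\le4\|\bm M_L\|_F$. The inequality $s_{i+j-1}(\W\bm F)\le s_i(\W)s_j(\bm F)$ gives
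\[
s_{N/2}(\W\bm F)\le C\,\Pi/(\ln K)^{L/2}.
\]
On the other hand, $\W\bm F$ is the principal submatrix of $\Z$ on $T$. So $\|\W\bm F-\I_N\|_F^2\le N/16$, which implies $s_{N/2}(\W\bm F-\I_N)\le1/\sqrt8$. By Weyl's inequality, $s_{N/2}(\W\bm F)\ge1-1/\sqrt8$. Comparing the two bounds proves the lemma.
\end{proof}

\end{document}
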